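\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\F{\mathbb F}\def\G{\mathbb G}\def\HH{\mathbb H}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\cI{\mathcal I}\def\cN{\mathcal N}
\def\hth{\widehat\theta}\def\hW{\widehat W}\def\bth{\overline\theta}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Long-Run Value of Information\\ in a Mean-Variance Portfolio Selection Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

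\begin{document}
\maketitle

\begin{abstract}
In the mean-variance game of Huang and Sun, investors either know the expected return of a stock or infer it from prices. This paper asks what they would most like to be told. We maximize an investor's time-zero value, in the unique open-loop equilibrium, over all public information flows that contain prices and do not anticipate future shocks. We assume that her criterion puts positive net weight on the expected trading gain, as it does when her peer weights in the mean and the variance agree. If the expected return is an unknown constant with a bounded prior, no flow improves on prices alone by more than $o(T)$ over a horizon $T$. The improvement is $O(T/\sqrt{\log T})$ under a mild condition on the prior, and this order is attained. For two-point priors, it is bounded when the quotient of the two Sharpe ratios lies in $(2\sqrt2-3,\,2/3)$, and we find its exact order of growth outside the closure of this interval. If the expected return is a two-state Markov chain, the best improvement is of order $T$. It is achieved up to $O(\log T)$ by flows that, with probability tending to one, \emph{never disclose anything}, while full disclosure falls short by an amount of order $T$.
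\end{abstract}

\textbf{MSC (2020):} 91G10, 91A27, 93E11.

\section{Introduction}
An investor who maximizes expected utility welcomes news about the expected return of a stock, because she is free to ignore it. A time-consistent mean-variance investor cannot ignore it: her future selves will act on the news, and she hedges against their actions today. This paper determines how much such investors can gain, over a long horizon, from the best possible disclosure of information, and what that disclosure looks like.

We work in the game of Huang and Sun \cite{HS}, where $N$ investors with mean-variance criteria trade one stock and compare their wealth with the group average. Those authors construct equilibria under two information structures: the expected return $\mu$ is either observed or filtered from prices. Their simulations show investors doing markedly worse in the second case, which suggests disclosure as a remedy. Many other structures lie in between. Announcements may be noisy or delayed, and they may depend on the price history. We allow all of them, as long as they are public and do not anticipate future shocks. The \emph{maximal value of information} $\cI_i(T)$ is the supremum, over these flows, of the increase in investor $i$'s time-zero equilibrium value relative to observing prices alone.

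A general flow has no Markov structure, so we use open-loop equilibria in the spirit of Hu, Jin and Zhou \cite{HJZ}. Each flow has exactly one, and for prices alone it is the equilibrium of \cite{HS} (Proposition~\ref{prop:eq}). This step adapts the single-investor results of Basak and Chabakauri \cite{BC} and Czichowsky \cite{Cz}. We consider an investor whose value puts positive net weight on the expected trading gain. This always holds if her peer weight in the mean does not exceed that in the variance.

Earlier work fixes the information structure or varies it within a parametric family. In the game of \cite{HS} with prices alone, Chouhan and Thirumulanathan \cite{CT} express the ratio of the mean to the variance of the equilibrium gain through relative entropies, and they design wealth-sharing contracts. Huang and Zhu \cite{HZ} study an informed leader and an uninformed follower. Zhang et al.\ \cite{ZJWY} let a time-inconsistent mean-variance investor control her attention to news in a hidden Markov model. For exponential utility, Pohlschmidt and Zhu \cite{PZ} compute an ex ante value of information that increases with attention. Optimizing over all signals is the viewpoint of information design \cite{KG,RSV}, in which promises of later disclosure can serve as incentives \cite{ZMRT}. That a time-inconsistent agent may prefer ignorance was shown by Carrillo and Mariotti \cite{CM}. We know of no earlier bound on the long-horizon equilibrium mean-variance value that is sharp over all information flows.

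When $\mu$ is an unknown constant with a bounded prior, we prove that $\cI_i(T)=o(T)$ (Theorem~\ref{thm:general}). With prices alone, the expected gain grows only at the rate belonging to the Sharpe ratio of smallest modulus in the support of the prior. This resembles the extremal behavior found for power utility by B\"auerle and Grether \cite{BG}. Disclosure can raise the rate, but every flow that does so creates a variance of order $T^2$. The proof rests on a differential inequality for a relative entropy, valid in every filtration. Under a mild lower bound on the prior mass near that Sharpe ratio, it yields $\cI_i(T)=O(T/\sqrt{\log T})$, and a uniform prior on two intervals attains this order (Theorem~\ref{thm:rate}).

For the two-point priors of \cite{HS}, the answer depends on the quotient $\varrho\in[-1,1)$ of the two Sharpe ratios (Theorem~\ref{thm:two}). The maximal value of information is bounded for $2\sqrt2-3<\varrho<2/3$. Beyond either threshold it grows polynomially, and we find its exact order. At the thresholds themselves we prove only the upper bound $O(\log T)$.

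When $\mu$ alternates between two values, $\cI_i(T)$ is of order $T$ (Theorem~\ref{thm:alt}). The optimum is reached, up to $O(\log T)$, by flows that stay silent outside an event of vanishing probability. Conversely, every flow within $o(T)$ of the optimum leaves the investors' estimate of $\mu$ asymptotically unchanged in time-averaged mean square. Under a condition on the switching rates, which the example of \cite{HS} meets, we compute $\lim\cI_i(T)/T$ and give a simple policy that attains it (Theorem~\ref{thm:explicit}).

These results have two financial implications. First, the disclosures that attain our bounds work mainly by changing the hedging demand before any news arrives. In Theorem~\ref{thm:explicit}, investors obtain, to leading order, the expected gain of full information with the variance of partial information, although they are very unlikely to be told anything. Second, full disclosure is far from the best remedy for partial information, in the alternating scenario and whenever the square of a constant Sharpe ratio is uncertain.

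Section~\ref{sec:setup} defines information flows and derives the equilibrium. Sections~\ref{sec:const} and \ref{sec:alt} treat a constant and an alternating expected return, respectively, and Section~\ref{sec:disc} interprets the results. All proofs are in the appendices.

\section{The Setup}\label{sec:setup}
There is a riskfree rate $r\ge0$ and a stock with $dS_t=\mu(t)S_t\,dt+\sigma S_t\,dW_t$, where $\sigma>0$. We work with the Sharpe ratio $\theta(t):=(\mu(t)-r)/\sigma$, which is independent of the Brownian motion $W$. The augmented price filtration $\F^S$ is generated by
\[
Y_t:=\int_0^t\theta(s)\,ds+W_t .
\]
As in \cite{HS}, there are two scenarios.
\begin{itemize}
\item[(C)] $\theta(t)\equiv\theta$ is a random variable whose law $\nu$ has bounded support.
\item[(A)] $\theta(\cdot)$ is a Markov chain with states $\theta_1>\theta_2$. It leaves $\theta_j$ at rate $q_j>0$ and starts from $\theta_1$ with probability $p\in(0,1)$.
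\end{itemize}
In both, we fix $b>0$ with $|\theta(\cdot)|\le b$.

\begin{definition}\label{def:flow}
An \emph{information flow} $\G=\{\cG_t\}_{t\ge0}$ is a filtration, on some probability space carrying $(\theta,W)$, such that $\cG_0$ is trivial and $\F^S\subseteq\G\subseteq\HH$. Here $\HH$ is a filtration in which $W$ is a Brownian motion, and in which $\theta$ is $\cH_0$-measurable under (C) and is a Markov chain under (A). All filtrations satisfy the usual conditions.
\end{definition}

The flow is common to all investors and known to them in advance. Given $\G$, let $\hth_t:=\E[\theta(t)\mid\cG_t]$, taken right-continuous. The innovation $\hW_t:=Y_t-\int_0^t\hth_s\,ds$ is a $\G$-Brownian motion. Put
\begin{equation}\label{KZ}
K_t:=\int_0^t\hth_s^2\,ds,\qquad Z_t:=\exp\Big(-\int_0^t\hth_s\,dY_s+\frac12K_t\Big),\qquad d\Q:=Z_T\,d\P\ \text{ on }\cG_T ,
\end{equation}
where $T$ is the horizon. Under $\Q$, the process $Y$ is a $\G$-Brownian motion. In particular, $\Q$-expectations of functionals of $Y$ do not depend on the flow. A superscript $S$ marks objects that belong to $\G=\F^S$.

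Investor $i\in\{1,\dots,N\}$ holds an amount $\pi_i$ in the stock, where $\pi_i$ is $\G$-progressive and $\E\int_0^T\pi_i^2\,dt<\infty$. In terms of $\varphi_i(t):=\sigma e^{r(T-t)}\pi_i(t)$, her terminal wealth is $X_i(T)=e^{rT}x_i+\int_0^T\varphi_i\,dY$. With a bar denoting the average over investors, her criterion at time $t$ is
\[
J_i(t;\varphi):=\E\big[X_i(T)-\lambda_i^M\overline X(T)\mid\cG_t\big]-\frac{\gamma_i}{2}\Var\big[X_i(T)-\lambda_i^V\overline X(T)\mid\cG_t\big],
\]
where $\gamma_i>0$ and $\lambda_i^M,\lambda_i^V\in[0,1)$.

\begin{definition}\label{def:eq}
A profile $\varphi=(\varphi_1,\dots,\varphi_N)$ is an (open-loop) \emph{Nash equilibrium} if, for every $i$, almost every $t<T$, and every bounded $\cG_t$-measurable $v$,
\[
h^{-1}\big(J_i(t;\varphi^h)-J_i(t;\varphi)\big)^+\to0\quad\text{in probability as }h\downarrow0,
\]
where $\varphi^h$ is obtained from $\varphi$ by adding $v1_{(t,t+h]}$ to $\varphi_i$.
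\end{definition}

Since $K_T$ is bounded, every $H\in L^2(\cG_T)$ has a unique F\"ollmer--Schweizer decomposition \cite{MS}. That is, $H=H_0+\int_0^T\xi\,dY+L_T$, where $H_0\in\R$, $\xi$ is predictable with $\E\int_0^T\xi^2dt<\infty$, and $L$ is a square-integrable $\G$-martingale with $L_0=0$ and $[L,\hW]=0$. Both $\int\xi\,dY$ and $L$ are $\Q$-martingales, because $Z$ has moments of all orders. If $\G=\F^S$, then $L=0$ by the martingale representation theorem for $Y$ under $\Q$. We apply this to $H=K_T$ and write
\begin{equation}\label{FS}
M_t:=\E_\Q[K_T\mid\cG_t]=c(\G)+\int_0^t\xi\,dY+L_t,\qquad c(\G):=\E_\Q[K_T],\qquad c^S:=c(\F^S).
\end{equation}
Preferences enter through the constants
\[
\kappa_i:=\frac{1-\lambda_i^M/N}{\gamma_i(1-\lambda_i^V/N)},\qquad
k_i:=\kappa_i+\frac{\lambda_i^V\,\overline\kappa}{1-\overline\lambda^V},\qquad
m_i:=\kappa_i+\frac{(\lambda_i^V-\lambda_i^M)\,\overline\kappa}{1-\overline\lambda^V},\qquad
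w_i:=\frac{\gamma_i\kappa_i^2}{2}.
\]

\begin{proposition}\label{prop:eq}
Every flow $\G$ has a unique Nash equilibrium, namely $\varphi_i=k_i(\hth-\xi)$ for $i=1,\dots,N$. The value of investor $i$, net of the constant $e^{rT}(x_i-\lambda_i^M\overline x)$, is at time $0$
\begin{equation}\label{V}
V_i(\G)=m_i\,c(\G)-w_i\big(\E[K_T]+\E[L_T^2]\big).
\end{equation}
Consequently,
\begin{equation}\label{Vdiff}
V_i(\G)-V_i(\F^S)=m_i\big(c(\G)-c^S\big)-w_iR(\G),\qquad
R(\G):=\E\int_0^T(\hth_t-\hth^S_t)^2dt+\E[L_T^2].
\end{equation}
\end{proposition}

The proof is in Section~\ref{pf:eq}. We call $c(\G)$ the \emph{expected gain}, since investor $i$ expects a trading profit of $k_i\,c(\G)$, and we call $R(\G)$ the \emph{added variance}. Our object of study is
\[
\cI_i(T):=\sup_{\G}V_i(\G)-V_i(\F^S)\ \ge\ 0,
\]
where the flow may depend on $T$. \textbf{From now on we fix an investor $i$ with $m_i>0$.} This holds whenever $\lambda_i^M\le\lambda_i^V$. The letter $C$ denotes positive constants that do not depend on $T$, on the flow, or on stopping times. We write $f\asymp g$ if $g/C\le f\le Cg$ for large $T$.

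\begin{remark}\label{rem:HS}
For $\G=\F^S$ and two possible values of $\mu$, we have $M_t=K_t+c_i(t,P^S_t)/\kappa_i$. Here $P^S$ is the posterior probability of the larger value and $c_i$ solves the first Cauchy problem of \cite{HS}. It\^o's formula then identifies our equilibrium with that of \cite[Theorems 3.2 and 4.2]{HS}.
\end{remark}

\begin{remark}\label{rem:full}
Since $\cG_0$ is trivial, all flows are judged by the same self, who knows only the prior. If $\theta$ is announced at time $\eps$ under (C), then as $\eps\downarrow0$,
\[
V_i(\G)\to(m_i-w_i)\E[\theta^2]\,T-w_i\Var(\theta^2)\,T^2 .
\]
The first term is the prior mean of the full-information value in \cite[Theorem 3.1]{HS}. The second is the risk carried by the announcement itself.
\end{remark}

We will use two auxiliary facts, proved in Sections~\ref{pf:silent} and \ref{pf:filter}. Given $t_0\in(0,T]$ and $F\in\cF^S_{t_0}$, we call $\G$ \emph{silent outside $F$} if $\cG_t=\cF^S_t$ for $t<t_0$, and these two $\sigma$-fields have the same trace on $F^c$ for $t\ge t_0$.

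\begin{lemma}\label{lem:silent}
If $T\ge1$ and $\G$ is silent outside $F$, then $R(\G)\le CT^3\,\P(F)$.
\end{lemma}

When $\theta(\cdot)$ takes two values $\theta_1>\theta_2$, we write $P_t:=\P(\theta(t)=\theta_1\mid\cG_t)$ and
\[
\Delta:=\theta_1-\theta_2,\quad \bth:=\frac{\theta_1+\theta_2}2,\quad \delta:=\theta_1^2-\theta_2^2,\quad \beta(x):=\Delta x(1-x),\quad \eta(x):=q_2-(q_1+q_2)x,
\]
with $\eta\equiv0$ under (C). Then $\hth=\theta_2+\Delta P$, so that
\begin{equation}\label{square}
\hth^2=\theta_2^2+\delta P-\Delta\beta(P).
\end{equation}

\begin{lemma}\label{lem:filter}
If $\theta(\cdot)$ takes two values, then for every flow
\begin{equation}\label{filter}
dP=\eta(P)\,dt+\beta(P)\,d\hW+d\cN=\big(\eta(P)-\beta(P)\hth\,\big)dt+\beta(P)\,dY+d\cN,
\end{equation}
where $[\cN,\hW]=0$ and $\cN$ is a martingale under both $\P$ and $\Q$.
\end{lemma}

\section{The Case of a Constant Expected Return}\label{sec:const}
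Scenario (C) is in force throughout this section.

\subsection{Analysis under a General Prior}
Define
\[
\theta_*:=\min\{|x|:x\in\operatorname{supp}\nu\},\qquad \phi(t):=\E\big[e^{-\theta^2t/2}\big],\qquad \psi(t):=-\frac2t\log\phi(t).
\]
By Laplace's principle, $\psi(t)\to\theta_*^2$ as $t\to\infty$.

\begin{theorem}\label{thm:general}
Let $\nu$ be supported in $[-b,b]$ and let $m_i>0$.
\begin{itemize}
\item[(i)] For every flow $\G$ and all $0<t\le T$,
\begin{equation}\label{main}
\theta_*^2T-2b\sqrt T\ \le\ c(\G)\ \le\ \Big(\psi(t)+\frac{4b}{\sqrt t}\Big)T+b^2t+\frac{\|L_T\|_2}{\phi(t)} .
\end{equation}
\item[(ii)] $\cI_i(T)=o(T)$. Both $V_i(\F^S)/T$ and $\sup_\G V_i(\G)/T$ converge to $m_i\theta_*^2-w_i\E[\theta^2]$.
\item[(iii)] For each $\eps>0$ there are $\eps',T_0>0$ with the following property. If $T\ge T_0$ and $c(\G)\ge(\theta_*^2+\eps)T$, then $V_i(\G)\le-\eps'T^2$.
\end{itemize}
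\end{theorem}

The proof is in Section~\ref{pf:general}. Part (iii) shows that the quadratic loss in Remark~\ref{rem:full} cannot be avoided by announcing $\theta$ gradually, noisily or selectively. Every flow that raises the growth rate of the expected gain incurs such a loss.

The rate supplied by \eqref{main} is slow, but it is the correct one in general.

\begin{theorem}\label{thm:rate}
Let $\nu$ have bounded support and let $m_i>0$. If there is $d>0$ such that $\P(\theta^2\le\theta_*^2+\eps)\ge\eps^d$ for all small $\eps>0$, then
\[
\cI_i(T)=O\big(T/\sqrt{\log T}\big).
\]
If $\nu$ is uniform on $[-2,-1]\cup[1,2]$, then $\cI_i(T)\asymp T/\sqrt{\log T}$.
\end{theorem}

The flow that attains this order (Section~\ref{pf:rate}) acts only if the stock has shown almost no trend up to a time of order $\log T$. It then narrows $\theta$ down to two values of opposite sign and slightly different modulus, lets prices move for a while, and finally reveals $\theta$.

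\subsection{Analysis under a Two-Point Prior}
Now let $\P(\theta=\theta_1)=p=1-\P(\theta=\theta_2)$ with $p\in(0,1)$, as in \cite{HS}. Replacing $(\theta,W)$ by $(-\theta,-W)$ leaves $\cI_i$ unchanged, so we may assume $\theta_1\ge|\theta_2|$. Set
\[
\varrho:=\theta_2/\theta_1\in[-1,1),\qquad \varrho_0:=2\sqrt2-3\approx-0.172 .
\]
By Bayes' formula,
\begin{equation}\label{OD}
P^S_t=\frac{O_t}{1+O_t},\quad Z^S_t=\frac{D_t(1-P^S_t)}{1-p},\quad\text{where}\quad O_t:=\frac p{1-p}\,e^{\Delta(Y_t-\bth t)},\quad D_t:=e^{-\theta_2Y_t+\theta_2^2t/2}.
\end{equation}
The next lemma bounds the supremum over filtrations by a stopping problem for one Brownian motion.

\begin{lemma}\label{lem:stop}
Let $\varrho>-1$ and $a:=\min\{1,2\bth/\Delta\}$. For every $\F^S$-stopping time $\tau\le T$,
\begin{equation}\label{stop}
\cI_i(T)\le C\Big(1+T\,\E_\Q\big[(P^S_\tau)^a;\ \tau<T\big]+\E_\Q\int_0^\tau D_tP^S_t\,dt\Big).
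\end{equation}
\end{lemma}

\begin{theorem}\label{thm:two}
For a two-point prior and $m_i>0$,
\[
\cI_i(T)\asymp
\begin{cases}
T^{\,3-2/\varrho},&\text{if } 2/3<\varrho<1,\\[3pt]
T^{\,1-(1+\varrho)^2/(4|\varrho|)}\big/\sqrt{\log T},&\text{if } -1<\varrho<\varrho_0,\\[3pt]
\sqrt T,&\text{if }\varrho=-1 .
\end{cases}
\]
In each case the order is attained by a flow that announces $\theta$ at a stopping time of the price filtration, possibly never, and discloses nothing else. Moreover, $\cI_i(T)=O(1)$ if $\varrho_0<\varrho<2/3$, and $\cI_i(T)=O(\log T)$ if $\varrho\in\{\varrho_0,2/3\}$.
\end{theorem}

Both results are proved in Appendix~\ref{app:two}.

\begin{remark}
For $\varrho>2/3$, the announcement comes when $D$ first reaches a large multiple of $T$, that is, after a severe fall in the stock. For $-1<\varrho<\varrho_0$, it comes at a date of order $\log T$, and only if prices have left the two hypotheses about equally likely. The numerical example of \cite{HS} has $\theta_1=1.5$ and $\theta_2=-0.3$. Hence $\varrho=-1/5$ and $\cI_i(T)\asymp T^{1/5}/\sqrt{\log T}$.
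\end{remark}

\section{The Case of an Alternating Expected Return}\label{sec:alt}
We turn to scenario (A). Let $q:=q_1+q_2$ and
\begin{equation}\label{Lambda}
\Lambda^{\rm full}:=\frac{q_2\theta_1^2+q_1\theta_2^2}{q},\qquad
\Lambda^S:=\int_0^\infty\Big(\frac{\theta_1x+\theta_2}{1+x}\Big)^2g(x)\,dx .
\end{equation}
Here $g$ is the probability density on $(0,\infty)$ proportional to
\[
x^{\alpha-1}\exp\Big(-\frac2{\Delta^2}\Big(q_1x+\frac{q_2}x\Big)\Big),\qquad \alpha:=\frac{2(q_2-q_1)-\delta}{\Delta^2}.
\]
The numbers in \eqref{Lambda} are the long-run expected gains per unit time under full information and under prices alone. We also set $c^*:=\sup_\G c(\G)$, which is the largest expected gain when variance is ignored. The \emph{shortfall} of a flow $\G$ is $\sup_{\G'}V_i(\G')-V_i(\G)$.

\begin{theorem}\label{thm:alt}
Under (A), with $m_i>0$, the following hold as $T\to\infty$.
\begin{itemize}
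\item[(i)] $\cI_i(T)=m_i(c^*-c^S)+O(\log T)$, and $\liminf\cI_i(T)/T\ge m_i(\Lambda^{\rm full}-\Lambda^S)>0$. In particular, $\cI_i(T)\asymp T$.
\item[(ii)] Fix $n\ge3$. For each large $T$ there is a flow, not depending on preferences, that is silent outside an event of probability at most $T^{-n}$ and has shortfall $O(\log T)$.
\item[(iii)] Every flow has shortfall at least
\[
w_i\,\E\int_0^T(\hth_t-\hth^S_t)^2dt-C\log T .
\]
In particular, revealing $\theta(\cdot)$ from a fixed date onward has shortfall at least $T/C$ for large $T$.
\end{itemize}
\end{theorem}

Thus the largest expected gain can be had at almost no cost in variance, in contrast to Theorem~\ref{thm:general}(iii). The next result identifies that gain.

\begin{theorem}\label{thm:explicit}
Under (A), with $m_i>0$, suppose in addition that
\begin{equation}\label{cond}
q_1+q_2+\theta_j(\theta_1+\theta_2)\ge0\qquad\text{for }j=1,2 .
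\end{equation}
Then $c^*=\E\int_0^T\theta(t)^2dt$ for every $T$, and
\[
\lim_{T\to\infty}\cI_i(T)/T=m_i(\Lambda^{\rm full}-\Lambda^S).
\]
In Theorem~\ref{thm:alt}(ii) one may take the following flow, with $t_0=A\log T$ and $A$ large: if $Z^S_{t_0}\ge1$, reveal $\theta(t)$ at all times $t\ge t_0$; otherwise, never disclose anything.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:alt}. Condition \eqref{cond} holds for all switching rates if $\theta_1\theta_2\ge0$, and for all sufficiently fast ones otherwise.

\section{Discussion}\label{sec:disc}
\subsection{Promised versus Delivered Information}
The event $F=\{Z^S_{t_0}\ge1\}$ says that prices up to $t_0$ are better explained by a zero risk premium than by the true model. It is nearly impossible under $\P$ and nearly certain under $\Q$. Such events are familiar from the theory of asymptotic arbitrage \cite{FS}.

The policy of Theorem~\ref{thm:explicit} can be read as follows. The promise makes future opportunities better on $F$ than on $F^c$, by about $(\Lambda^{\rm full}-\Lambda^S)T$. The hedging term $-\xi$ therefore sells a claim that pays this amount on $F$. The claim fetches almost its face value and is almost never paid. The promise thus leads the investors to take a profitable position that they would otherwise leave untaken.

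Let $\Sigma^S:=\lim\E[K^S_T]/T$, which is smaller than $\Lambda^{\rm full}$. Under \eqref{cond}, the long-run values per unit time are
\[
\underbrace{m_i\Lambda^S-w_i\Sigma^S}_{\text{prices alone}},\qquad
\underbrace{m_i\Lambda^{\rm full}-w_i\big(\Lambda^{\rm full}+2q_1q_2\delta^2/q^3\big)}_{\text{full disclosure}},\qquad
\underbrace{m_i\Lambda^{\rm full}-w_i\Sigma^S}_{\text{best flow}} .
\]
The term $2q_1q_2\delta^2/q^3$ comes from $L$. Under full disclosure, $M$ jumps by $\pm\delta(1-e^{-q(T-t)})/q$ at each switch, and switches have long-run frequency $2q_1q_2/q$. The value formula of \cite[Theorem 4.1]{HS} does not contain this term, although the strategies agree. Full disclosure is suboptimal with or without it.

\subsection{The Role of Relative Performance and Further Questions}
Relative performance affects \eqref{Vdiff} only through $m_i$ and $w_i$. All orders of growth and both thresholds are therefore the same for every investor with $m_i>0$, including the single investor of \cite{BC}.

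Our constructions use unconstrained positions and a credible commitment to the disclosure rule. Position limits could change the conclusions. We also leave open the exact order of $\cI_i(T)$ at $\varrho\in\{\varrho_0,2/3\}$, and the value of $c^*$ when \eqref{cond} fails.

\appendix
\section{Proofs of Auxiliary Results}
\subsection{Proof of Proposition~\ref{prop:eq}}\label{pf:eq}
Fix a profile $\varphi$ and let $H_i:=X_i(T)-\lambda_i^V\overline X(T)\in L^2$. Let $z$ be the integrand against $\hW$ in the Kunita--Watanabe decomposition of $H_i$. Since $\hth$ is bounded and right-continuous,
\[
Y_{t+h}-Y_t=h\hth_t+(\hW_{t+h}-\hW_t)+o(h)\quad\text{in }L^2 .
\]
By Lebesgue's differentiation theorem for $L^1$-valued functions, for almost every $t$,
\[
\Cov\big(H_i,\hW_{t+h}-\hW_t\mid\cG_t\big)=\E\Big[\int_t^{t+h}z_s\,ds\Bigm|\cG_t\Big]=hz_t+o(h)\quad\text{in }L^1 .
\]
With $a_i:=1-\lambda_i^V/N>0$, expanding the conditional variance gives
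\[
\frac{J_i(t;\varphi^h)-J_i(t;\varphi)}h\ \longrightarrow\ \gamma_ia_i\Big(v(\kappa_i\hth_t-z_t)-\frac{a_i}2v^2\Big)\quad\text{in }L^1 .
\]
Hence the equilibrium condition for investor $i$ holds if and only if $z=\kappa_i\hth$ almost everywhere.

Now $\int_0^T\hth\,d\hW=\int_0^T\hth\,dY-K_T$. So $z=\kappa_i\hth$ says that
\[
\kappa_iK_T-\int_0^T\big(\kappa_i\hth-\varphi_i+\lambda_i^V\overline\varphi\big)\,dY
\]
is a constant plus the terminal value of a square-integrable martingale orthogonal to $\hW$. By uniqueness in \eqref{FS}, this is equivalent to $\varphi_i-\lambda_i^V\overline\varphi=\kappa_i(\hth-\xi)$. Averaging over $i$ determines $\overline\varphi$, and the unique solution of this linear system is $\varphi_i=k_i(\hth-\xi)$.

By \eqref{FS}, $\int_0^T(\hth-\xi)\,dY=c(\G)+\int_0^T\hth\,d\hW+L_T$. This has mean $c(\G)$ and variance $\E[K_T]+\E[L_T^2]$. Since $k_i-\lambda_i^M\overline k=m_i$ and $k_i-\lambda_i^V\overline k=\kappa_i$, we obtain \eqref{V}. Finally, \eqref{Vdiff} follows from $L^S=0$ and $\hth^S_t=\E[\hth_t\mid\cF^S_t]$. \qed

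\subsection{Proof of Lemma~\ref{lem:silent}}\label{pf:silent}
We have $\hth=\hth^S$ off $F$, so the first term of $R(\G)$ is at most $4b^2T\,\P(F)$.

Let $H:=K_T-K^S_T$ and $H_t:=\E_\Q[H\mid\cG_t]$. Since $K^S_T=c^S+\int_0^T\xi^SdY$, we have $dH_t=\xi'\,dY+dL$ with $\xi':=\xi-\xi^S$. Also $|H_t|\le b^2T1_F$ for $t\ge t_0$, and the same bound holds for $H_{t_0-}=\E_\Q[H\mid\cF^S_{t_0}]$. Before $t_0$ the filtration is $\F^S$, so $L$ vanishes there. Thus $|L_{t_0}|=|H_{t_0}-H_{t_0-}|\le2b^2T1_F$.

On $[t_0,T]$, It\^o's formula gives
\[
\E[H^2]=\E[H_{t_0}^2]+\E\int_{t_0}^T\big(2H_t\xi'_t\hth_t+(\xi'_t)^2\big)dt+\E\big[(L_T-L_{t_0})^2\big].
\]
The integrand is at least $-b^2H_t^2$. Therefore $\E[(L_T-L_{t_0})^2]\le b^4T^2(1+b^2T)\,\P(F)$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{pf:filter}
This is the usual innovations argument. Let $I_t:=1_{\{\theta(t)=\theta_1\}}$. The processes $I-\int\eta(I)\,dt$ and $IY-\int(\theta_1I+Y\eta(I))\,dt$ are $\HH$-martingales. Since $\eta$ is affine, projecting on $\G$ shows that they remain martingales, now for $\G$, when $I$ is replaced by $P$. Comparing the second with the product rule for $PY$ gives
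\[
d[P,Y]=P(\theta_1-\hth)\,dt=\beta(P)\,dt .
\]
Hence $\cN:=P-p-\int\eta(P)\,dt-\int\beta(P)\,d\hW$ is a square-integrable martingale with $[\cN,\hW]=0$. Then $[\cN,Z]=0$, so $\cN$ is also a $\Q$-martingale. \qed

\section{Proofs of Theorems~\ref{thm:general} and \ref{thm:rate}}
\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}
\emph{Step 1: an entropy inequality.} Let $\rho>0$ be a $\cG_s$-measurable probability density such that $Y$ is a Brownian motion on $[0,s]$ under $\rho\,d\P$. The variable $\Gamma:=e^{-\theta Y_s+\theta^2s/2}=e^{-\theta W_s-\theta^2s/2}$ has mean one. Jensen's inequality gives $\E[\rho\log\Gamma]\le\E[\rho\log\rho]$. Since $\E[\rho\,|\theta Y_s|]\le b\sqrt s$, we obtain
\begin{equation}\label{gibbs}
s\,\E[\rho\,\hth_s^2]\ \le\ s\,\E[\rho\,\theta^2]\ \le\ 2\E[\rho\log\rho]+2b\sqrt s .
\end{equation}
Take $s=T$ and $\rho=Z_T$. By \eqref{KZ}, $2\E[Z_T\log Z_T]=c(\G)$, which proves the lower bound in \eqref{main}.

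\emph{Step 2: another martingale measure on $[0,t]$.} Put
\[
\zeta:=\frac{e^{-\theta Y_t}}{\phi(t)}=\frac{e^{-\theta^2t/2}}{\phi(t)}\;e^{-\theta W_t-\theta^2t/2}.
\]
By Girsanov's theorem, $Y$ is an $\HH$-Brownian motion on $[0,t]$ under $\zeta\,d\P$. In particular, it is independent of $\theta$ under this measure. Direct computation then gives
\begin{equation}\label{zeta}
\E[\zeta\log\zeta]=-\log\phi(t),\qquad \|\zeta\|_2=1/\phi(t).
\end{equation}
By Cauchy--Schwarz, $\E[\zeta(\int_0^t\xi^2ds)^{1/2}]<\infty$, so $\E[\zeta\int_0^t\xi\,dY]=0$. Thus \eqref{FS} yields
\begin{equation}\label{cM}
c(\G)=\E[\zeta M_t]-\E[\zeta L_t]\le\E[\zeta M_t]+\|L_T\|_2/\phi(t).
\end{equation}

\emph{Step 3: a differential inequality on $[t,T]$.} For $s\in[t,T]$, let $\rho_s:=\E[\zeta\mid\cG_t]\,Z_s/Z_t$. Under $\rho_s\,d\P$, the process $Y$ is a $\G$-Brownian motion on $[0,s]$. Define
\[
f(s):=-2\log\phi(t)+\int_t^s\E[\rho_u\hth_u^2]\,du .
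\]
By \eqref{KZ}, the conditional Jensen inequality and \eqref{zeta},
\[
2\E[\rho_s\log\rho_s]=2\E[\rho_t\log\rho_t]+\E[\rho_s(K_s-K_t)]\le f(s).
\]
So \eqref{gibbs} gives $sf'(s)\le f(s)+2b\sqrt s$ almost everywhere. Equivalently, $(f(s)/s)'\le2bs^{-3/2}$. As $f(t)/t=\psi(t)$, integration gives $f(T)\le(\psi(t)+4b/\sqrt t)\,T$. Finally, since $\phi(t)\le1$,
\[
\E[\zeta M_t]=\E[\rho_TK_T]\le b^2t+f(T).
\]
Together with \eqref{cM}, this proves (i).

\emph{Step 4: parts (ii) and (iii).} Insert into \eqref{Vdiff} the upper bound for $c(\G)$ and the lower bound for $c^S$. Maximizing over $\|L_T\|_2$ and using $\phi(t)\ge e^{-b^2t/2}$, we get
\begin{equation}\label{Ibound}
\cI_i(T)\le m_i\Big[\Big(\psi(t)-\theta_*^2+\frac{4b}{\sqrt t}\Big)T+b^2t+2b\sqrt T\Big]+\frac{m_i^2}{4w_i}\,e^{b^2t}.
\end{equation}
Divide by $T$, let $T\to\infty$, and then let $t\to\infty$. This shows $\cI_i(T)=o(T)$. In the same way, \eqref{main} with $L^S=0$ gives $c^S/T\to\theta_*^2$. Also $\E[(\theta-\hth^S_t)^2]\le\E[(\theta-Y_t/t)^2]=1/t$, so $\E[K^S_T]/T\to\E[\theta^2]$. This proves (ii).

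For (iii), fix $t$ with $\psi(t)+4b/\sqrt t\le\theta_*^2+\eps/2$. If $c(\G)\ge(\theta_*^2+\eps)T$, then \eqref{main} forces $\|L_T\|_2\ge\phi(t)(\eps T/2-b^2t)$. The claim follows from $V_i(\G)\le m_ib^2T-w_i\|L_T\|_2^2$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}
The hypothesis with $\eps=1/t$ gives $\psi(t)-\theta_*^2=O(t^{-1}\log t)$. The upper bound follows from \eqref{Ibound} with $t=(\log T)/(2b^2)$.

Now let $\nu$ be uniform on $[-2,-1]\cup[1,2]$. Then $\theta_*=1$, we may take $b=2$, and the hypothesis holds. Using \eqref{main} for $\F^S$ with $t=T^{2/3}$, we get
\begin{equation}\label{cSunif}
c^S\le T+CT^{2/3}.
\end{equation}

\emph{The flow.} Let $T$ be large, $t:=24\log T$, $h:=t^{-1/2}$ and $F:=\{0\le Y_t\le\sqrt t\}$. Define $U:=x$ if $\theta\in\{x,-x-h\}$ for some $x\in[1,1+h]$, and $U:=0$ otherwise. On $F$, announce $U$ at time $t$ and $\theta$ at time $2t$. Off $F$, announce nothing. On $F$ we have $|W_t|\ge t/2$, so $\P(F)\le2e^{-t/8}=2T^{-3}$. Lemma~\ref{lem:silent} gives $R(\G)\le C$.

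\emph{The first announcement.} Given $\cF^S_t$, the density of $\theta$ on its support is proportional to $e^{xY_t-x^2t/2}$. On $F$, it gives mass at least $1/2$ to $[1,2]$, and its logarithmic derivative there is at most $-t/2$. Hence, on $F$,
\[
\P(U\ne0\mid\cF^S_t)\ge\tfrac12\big(1-e^{-th/2}\big)\ge\tfrac14 .
\]
Since $Z_t$ is $\cF^S_t$-measurable and $\Q(F)\ge1/3$, we obtain $\Q(F,\,U\neq0)\ge1/12$.

\emph{The second announcement.} Under $\Q$, the event $F':=\{Y_{2t}-Y_t\le-2\sqrt t\}$ is independent of $\cG_t$. Its probability is $\Phi(-2)$, where $\Phi$ is the standard normal distribution function. Given $\cF^S_{2t}$ and $U=x\ne0$, the odds of $\theta=-x-h$ against $\theta=x$ are
\[
\exp\big(-(2x+h)(Y_{2t}+\sqrt t)\big),
\]
which is at least $1$ on $F\cap F'$. Since $Z_{2t}$ is $\cF^S_{2t}\vee\sigma(U)$-measurable,
\[
\Q\big(F,\ |\theta|\ge1+h\big)\ge\eps_0:=\Phi(-2)/24 .
\]

\emph{The expected gain.} On $F$ we have $K_T\ge(T-2t)\theta^2$. Off $F$ we have $K_T=K^S_T$. The lower bound in \eqref{main}, applied with the time-$t$ posterior as prior, gives $\E_\Q[K^S_T\mid\cF^S_t]\ge T-t-4\sqrt T$. Therefore
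\[
c(\G)\ge(T-2t)(1+2h\eps_0)-4\sqrt T .
\]
By \eqref{cSunif} and \eqref{Vdiff}, $\cI_i(T)\ge2m_i\eps_0hT-CT^{2/3}$, which is of order $T/\sqrt{\log T}$. \qed

\section{Proofs of Lemma~\ref{lem:stop} and Theorem~\ref{thm:two}}\label{app:two}
We first record two facts about prices alone. Since $\E_\Q[K^S_T-K^S_t\mid\cF^S_t]=2\E_\Q[\log(Z^S_T/Z^S_t)\mid\cF^S_t]$, formula \eqref{OD} gives
\begin{equation}\label{MS}
M^S_t=K^S_t+\theta_2^2(T-t)+2\log(1+O_t)-2\E_\Q[\log(1+O_T)\mid\cF^S_t].
\end{equation}
If $\varrho>-1$, then $0<a/2<2\bth/\Delta$, so $\E_\Q[O_t^{a/2}]$ decays exponentially in $t$. Each of $P^S_t$, $(P^S_t)^a$ and $\log(1+O_t)$ is at most $CO_t^{a/2}$. Hence
\begin{equation}\label{decay}
\E_\Q[P^S_t]\le\E_\Q[(P^S_t)^a]\le Ce^{-t/C},\qquad c^S\ge\theta_2^2T-C .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stop}}
Fix a flow $\G$.

\emph{Step 1: a bound on $M_\tau$.} We claim that there is a function $h$, independent of $\G$, such that $x/C\le h(x)\le Cx^a$ on $[0,1]$ and $h(P)$ is a $\Q$-supermartingale.

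If $\theta_2\ge0$, then $a=1$, and $h(x)=x$ works by \eqref{filter}. If $\theta_2<0$, then $a=2\bth/\Delta<1$. Let $x_0:=-\theta_2/\Delta$ and $h(x):=(x/(1-x))^a$ on $[0,x_0]$. On $(0,x_0]$,
\[
\tfrac12\beta(x)h''(x)=(\theta_2+\Delta x)h'(x)\le0,
\]
and $h''(x_0)=0$. Extend $h$ to $[x_0,1]$ by its tangent line at $x_0$. The result is increasing, concave and $C^2$ on $(0,1]$, and it satisfies $\frac12\beta^2h''-\beta\,(\theta_2+\Delta x)h'\le0$.

Apply It\^o's formula to \eqref{filter} up to $\tau_\eps:=\inf\{t:P_t\le\eps\}$. By concavity, the second-order and jump corrections caused by $\cN$ are nonpositive. So $h(P_{\cdot\wedge\tau_\eps})$ is a bounded $\Q$-supermartingale. The nonnegative $\P$-martingale $P$ stays at zero once $P$ or its left limit vanishes. Thus $h(P_{t\wedge\tau_\eps})\to h(P_t)$ as $\eps\downarrow0$, which proves the claim.

By \eqref{square}, $\hth^2\le\theta_2^2+\delta P$. The claim and optional sampling give
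\begin{equation}\label{Mtau}
M_\tau\le\theta_2^2T+\delta\int_0^\tau P_t\,dt+CT\,P_\tau^a\,1_{\{\tau<T\}} .
\end{equation}

\emph{Step 2: a change of martingale measure.} Let $\rho_t:=D_t(1-P_t)/(1-p)$. This is the $\G$-projection of the $\HH$-martingale $1_{\{\theta=\theta_2\}}e^{-\theta W_t-\theta^2t/2}/(1-p)$. Hence $\rho$ is a square-integrable martingale, and $Y$ is a $\G$-Brownian motion under $\rho_T\,d\P$. As in \eqref{cM},
\begin{equation}\label{crho}
c(\G)=\E[\rho_\tau M_\tau]-\E[\rho_\tau L_\tau].
\end{equation}
For $0<\lambda\le1$, the function $x^\lambda(1-x)$ is concave on $[0,1]$. For a bounded $\F^S$-stopping time $\tau'$, we have $\E[P_{\tau'}\mid\cF^S_{\tau'}]=P^S_{\tau'}$. Jensen's inequality and \eqref{OD} therefore give
\begin{equation}\label{jensen}
\E\big[\rho_{\tau'}P_{\tau'}^\lambda\mid\cF^S_{\tau'}\big]\le Z^S_{\tau'}\,(P^S_{\tau'})^\lambda .
\end{equation}
Combining \eqref{Mtau}, \eqref{jensen} and \eqref{decay}, we obtain
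\begin{equation}\label{first}
\E[\rho_\tau M_\tau]\le c^S+C+CT\,\E_\Q\big[(P^S_\tau)^a;\ \tau<T\big].
\end{equation}

\emph{Step 3: the unhedgeable part.} Since $[D,L]=0$, we have $d[\rho,L]=-D\,d[P,L]/(1-p)$. By the Kunita--Watanabe inequality,
\begin{equation}\label{KW}
\big|\E[\rho_\tau L_\tau]\big|\le C\,\|L_T\|_2\,\Big(\E\int_0^\tau D_t^2\,d[P]_t\Big)^{1/2}.
\end{equation}
Let $v:=P(1-P)$. Then
\begin{gather*}
dv=(1-2P_-)\,dP-d[P],\qquad d(D^2)=D^2\big(-2\theta_2\,dY+3\theta_2^2\,dt\big),\\
d[D^2,v]=-2\theta_2\Delta(1-2P)D^2v\,dt .
\end{gather*}
In the product rule for $D^2v$, all local martingales are martingales, because $P$ is bounded and $\sup_{t\le T}D_t$ has all moments. The $dt$-terms are bounded in modulus by $CD^2v$. Since $D_\tau^2v_\tau\ge0$,
\begin{equation}\label{bracket}
\E\int_0^\tau D_t^2\,d[P]_t\le\frac14+C\,\E\int_0^\tau D_t^2v_t\,dt\le\frac14+C\,\E_\Q\int_0^\tau D_tP^S_t\,dt .
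\end{equation}
The last step uses $D^2v=(1-p)D\rho P$ and \eqref{jensen} with $\lambda=1$.

By \eqref{crho} and \eqref{first}--\eqref{bracket},
\[
c(\G)-c^S\le C+CT\,\E_\Q\big[(P^S_\tau)^a;\tau<T\big]+C\|L_T\|_2\Big(1+\E_\Q\int_0^\tau D_tP^S_t\,dt\Big)^{1/2}.
\]
Insert this into \eqref{Vdiff}, use $R(\G)\ge\|L_T\|_2^2$, and maximize over $\|L_T\|_2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\emph{A single announcement.} Let $\varrho>-1$ and let $\tau$ be an $\F^S$-stopping time with $0<\tau\le T$. Let $\G$ announce $\theta$ at time $\tau$ on $\{\tau<T\}$. Then
\[
K_T=\big(K^S_\tau+(T-\tau)(\theta_2^2+\delta P^S_\tau)\big)+\delta(T-\tau)\big(1_{\{\theta=\theta_1\}}-P^S_\tau\big).
\]
The first summand is bounded and $\cF^S_T$-measurable, so it is a constant plus an integral against $Y$. The second is the terminal value of a $\G$-martingale that moves only by a jump at $\tau$. By uniqueness in \eqref{FS}, it equals $L_T$. For $T\ge1$, formulas \eqref{MS} and \eqref{OD} now give
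\begin{align*}
c(\G)-c^S&\ge\E_\Q\big[\delta(T-\tau)P^S_\tau-2O_\tau;\ \tau<T\big],\\
R(\G)&\le CT^2\,\E\big[P^S_\tau(1-P^S_\tau);\ \tau<T\big]\le CT^2\,\E_\Q\big[P^S_\tau/D_\tau;\ \tau<T\big].
\end{align*}
Suppose that
\begin{equation}\label{good}
\tau\le T/2,\qquad D_\tau\ge AT,\qquad O_\tau\le O_0e^\Delta\qquad\text{on }\{\tau<T\}.
\end{equation}
Then $O_\tau$ and $P^S_\tau$ are comparable on this event. Fix $A\ge1$ large. For large $T$, \eqref{Vdiff} yields
\begin{equation}\label{lower}
\cI_i(T)\ge C^{-1}\,T\,\E_\Q[O_\tau;\ \tau<T].
\end{equation}

\emph{The case $2/3<\varrho<1$.} Here $a=1$. Let $s:=2\Delta/\theta_2\in(0,1)$, so that $1-s=3-2/\varrho$. Then
\[
O_tD_t^s=O_0\,e^{-\Delta Y_t-\Delta^2t/2}.
\]
Let $\widetilde\Q$ have density process $OD^s/O_0$ with respect to $\Q$. Under $\widetilde\Q$, the process $\log D$ is a multiple of a Brownian motion plus the positive drift $(\theta_2\Delta+\theta_2^2/2)t$.

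For the upper bound, take $\tau:=T\wedge\inf\{t:D_t=T\}$. Then $T\,\E_\Q[O_\tau;\tau<T]\le O_0T^{1-s}$. Under $\widetilde\Q$, the drift of $D^{1-s}$ is a positive constant times $D^{1-s}$. Hence
\[
\E_\Q\int_0^\tau D_tO_t\,dt=O_0\,\E_{\widetilde\Q}\int_0^\tau D_t^{1-s}dt\le C\,\E_{\widetilde\Q}[D_\tau^{1-s}]\le CT^{1-s}.
\]
Since $P^S\le O$, Lemma~\ref{lem:stop} gives $\cI_i(T)\le CT^{1-s}$.

For the lower bound, let $\tau':=\inf\{t:D_t=AT\}$. Put $\tau:=\tau'$ if $\tau'\le T/2$, and $\tau:=T$ otherwise. The inequality $D_t\ge1$ implies $Y_t\le\theta_2t/2\le\bth t$, so \eqref{good} holds. Moreover,
\[
\E_\Q[O_\tau;\ \tau<T]=O_0(AT)^{-s}\,\widetilde\Q(\tau'\le T/2),
\]
and the last probability tends to one. Thus \eqref{lower} gives $\cI_i(T)\ge T^{1-s}/C$.

\emph{The case $-1<\varrho<\varrho_0$.} Here $a\Delta=2\bth$. Put
\[
\omega:=\frac{\theta_1|\theta_2|}2,\qquad s:=\frac{\bth^2}{2\omega}=\frac{(1+\varrho)^2}{4|\varrho|}\in(0,1),\qquad B_t:=Y_t-\bth t .
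\]
Then $D_t=e^{|\theta_2|B_t+\omega t}$ and $P^S_t\le C(1\wedge e^{\Delta B_t})$. The $\Q$-density of $B_t$ at $x$ is
\begin{equation}\label{dens}
(2\pi t)^{-1/2}\,e^{-s\omega t-\bth x-x^2/(2t)}.
\end{equation}

For the upper bound, take $t_*:=(\log T)/\omega$ and $\tau:=t_*\wedge\inf\{t:D_t=T\}$. By \eqref{dens}, $\E_\Q[(P^S_{t_*})^a]\le Ct_*^{-1/2}T^{-s}$. If $\tau<t_*$, then
\[
|\theta_2|Y_\tau=\log T-\theta_2^2\tau/2\ge|\theta_2|\,\bth t_* .
\]
So the reflection principle gives $\Q(\tau<t_*)\le Ct_*^{-1/2}T^{-s}$. Next choose $s'$ with $s<s'<\min\{1,\bth/|\theta_2|\}$, which is possible because $\bth<\theta_1$. For $t<\tau$ we have $D_t\le T^{1-s'}D_t^{s'}$. By \eqref{dens},
\[
\E_\Q\int_0^\tau D_tP^S_t\,dt\le CT^{1-s'}\int_0^{t_*}\frac{e^{(s'-s)\omega t}}{\sqrt t}\,dt\int_\R e^{(s'|\theta_2|-\bth)x}(1\wedge e^{\Delta x})\,dx\le\frac{CT^{1-s}}{\sqrt{t_*}} .
\]
The $x$-integral converges because $s'|\theta_2|<\bth<\Delta$. Lemma~\ref{lem:stop} gives $\cI_i(T)\le CT^{1-s}/\sqrt{\log T}$.

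For the lower bound, let $t:=\omega^{-1}\log(AT)$. Put $\tau:=t$ if $0\le B_t\le1$, and $\tau:=T$ otherwise. Then \eqref{good} holds for large $T$. By \eqref{dens}, $\E_\Q[O_\tau;\tau<T]\asymp T^{-s}/\sqrt{\log T}$, and \eqref{lower} gives the matching bound.

\emph{The case $\varrho_0\le\varrho\le2/3$.} For $x\in[0,\Delta]$ we have $P^S\le O^{x/\Delta}$. Hence
\[
\E_\Q[D_tP^S_t]\le Ce^{\ell(x)t},\qquad \ell(x):=\tfrac12x^2-\tfrac12(\theta_1+3\theta_2)x+\theta_2^2 .
\]
Choose $x=\min\{\Delta,(\theta_1+3\theta_2)/2\}$, which is positive. Then
\[
\ell(x)=\theta_2^2-\tfrac18(\theta_1+3\theta_2)^2\ \text{ if }\varrho\le\tfrac15,\qquad
\ell(x)=\theta_2(3\theta_2-2\theta_1)\ \text{ if }\varrho\ge\tfrac15 .
\]
This is negative for $\varrho_0<\varrho<2/3$, and Lemma~\ref{lem:stop} with $\tau=T$ gives $\cI_i(T)\le C$. At the two endpoints $\ell(x)=0$. There we take $\tau=A\log T$ with $A$ large and use \eqref{decay} to get $\cI_i(T)\le C\log T$.

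\emph{The case $\varrho=-1$.} Every flow has $c(\G)\le\theta_1^2T$. By \eqref{OD},
\[
c^S=2\E_\Q[\log Z^S_T]=\theta_1^2T-2\E_\Q\log\big(pe^{\theta_1Y_T}+(1-p)e^{-\theta_1Y_T}\big)=\theta_1^2T-\theta_1\sqrt{8T/\pi}+O(1).
\]
Let $\G$ announce $\theta$ at time $1$. Then $K_T=K^S_1+\theta_1^2(T-1)$, so $L=0$ and $c(\G)\ge\theta_1^2(T-1)$. Also
\[
R(\G)\le\int_0^\infty\E\big[(\theta-\hth^S_t)^2\big]dt\le\int_0^\infty\E\big[(\theta-\theta_1\operatorname{sgn}Y_t)^2\big]dt<\infty .
\]
By \eqref{Vdiff}, $\cI_i(T)=m_i\theta_1\sqrt{8T/\pi}+O(1)$. \qed

\section{Proofs of Theorems~\ref{thm:alt} and \ref{thm:explicit}}\label{app:alt}
\subsection{Properties of the Price Filter}
The process $P^S$ solves \eqref{filter} with $\cN=0$, and it stays in $(0,1)$ by \cite[Lemma 4.1]{HS}.

\begin{lemma}\label{lem:wonham}
Under (A), the following hold.
\begin{itemize}
\item[(a)] $c^S/T\to\Lambda^S$, and $\Lambda^S<\Lambda^{\rm full}$. Moreover, $T^{-1}\E\int_0^T(\theta(t)-\hth^S_t)^2dt$ has a positive limit.
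\item[(b)] $\P(Z^S_t\ge1)+\Q(Z^S_t<1)\le Ce^{-t/C}$.
\item[(c)] Under both its $\P$- and its $\Q$-dynamics, the expected time for $P^S$ to reach $p$ is bounded uniformly in the starting point.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By It\^o's formula, $\ell:=\log(P^S/(1-P^S))$ satisfies
\[
d\ell=\big(q_2-q_1-\delta/2+q_2e^{-\ell}-q_1e^{\ell}\big)dt+\Delta\,dY .
\]
Under $\Q$ this diffusion is positive recurrent, and the stationary density of $e^\ell$ is $g$. The ergodic theorem and bounded convergence give $c^S/T\to\Lambda^S$. Under $\P$ the drift changes by a bounded function of $\ell$, so the diffusion is again positive recurrent. This gives the last assertion, because $\E[(\theta(t)-\hth^S_t)^2]=\Delta^2\E[P^S_t(1-P^S_t)]$.

If $\delta=0$, the inequality $\Lambda^S<\Lambda^{\rm full}$ is clear from \eqref{Lambda}. Otherwise, let $\phi_T:=\E\exp(-\frac12\int_0^T\theta(t)^2dt)$ and $\zeta:=\exp(-\int_0^T\theta\,dY)/\phi_T$. Conditioning on the path of $\theta$ shows that, under $\zeta\,d\P$, the process $Y$ is a Brownian motion independent of $\theta$. Hence $Z^S_T=\E[\zeta\mid\cF^S_T]$, and Jensen's inequality gives
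\[
c^S=2\E[Z^S_T\log Z^S_T]\le2\E[\zeta\log\zeta]=-2\log\phi_T .
\]
Let $G$ be the generator of the chain. By the Feynman--Kac formula, $T^{-1}\log\phi_T$ converges to the top eigenvalue of $G-\frac12\operatorname{diag}(\theta_1^2,\theta_2^2)$. This matrix is self-adjoint with respect to the stationary law. The constant vector has Rayleigh quotient $-\Lambda^{\rm full}/2$ and is not an eigenvector. So the top eigenvalue exceeds $-\Lambda^{\rm full}/2$, and $\Lambda^S<\Lambda^{\rm full}$.

(b) The left side equals $\E[1\wedge Z^S_t]$, which is at most $\E[(Z^S_t)^{1/2}]$. Let $f(x)$ be $\E[(Z^S_1)^{1/2}]$ when the filter starts from $x\in[0,1]$. The coefficients of \eqref{filter} are Lipschitz, so $f$ is continuous. By Jensen's inequality $f(x)\le1$, with equality only if $Z^S_1=1$ a.s. That would force $\hth^S\equiv0$, so $P^S$ would be constant. This is impossible, because $\eta$ and $\beta$ have no common zero. Thus $\max f<1$, and the Markov property gives $\E[(Z^S_t)^{1/2}]\le(\max f)^{\lfloor t\rfloor}$.

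(c) Under either measure, the drift of $P^S$ is bounded, positive near $0$ and negative near $1$. Also $\beta>0$ on $(0,1)$. For large $\lambda$, the generator applied to $e^{\lambda x}$ is therefore at least $1$ on $[0,p]$, and applied to $e^{\lambda(1-x)}$ it is at least $1$ on $[p,1]$. By Dynkin's formula, the expected hitting time is at most $e^\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alt}}
By \eqref{Vdiff}, every flow satisfies
\begin{equation}\label{altupper}
V_i(\G)-V_i(\F^S)\le m_i(c^*-c^S)-w_iR(\G).
\end{equation}
We show that any flow can be moved onto a rare event at a cost of $O(\log T)$ in expected gain.

Fix $n\ge3$. By Lemma~\ref{lem:wonham}(b), we can choose $A$ so that, for large $T$, the time $t_0:=A\log T$ and the event $F:=\{Z^S_{t_0}\ge1\}$ satisfy
\begin{equation}\label{test}
\P(F)+\Q(F^c)\le T^{-n}.
\end{equation}
Let $\tau:=\inf\{t\ge t_0:P^S_t=p\}$. By Lemma~\ref{lem:wonham}(c), $\tau<\infty$ $\P$-a.s.\ and $\E_\Q[\tau\wedge T]\le t_0+C$.

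\emph{Construction.} Take a flow $\G'$ with $c(\G')\ge c^*-1$, and mark its probability space and processes with primes. Take a second space $(\Omega^0,\P^0)$ with a copy $(\theta^0,W^0)$ of the model, and define $F$ and $\tau$ there. On the product space, let $\P$ have density
\[
\frac1p\,1_{\{\theta^0(\tau)=\theta'(0)=\theta_1\}}+\frac1{1-p}\,1_{\{\theta^0(\tau)=\theta'(0)=\theta_2\}}
\]
with respect to $\P^0\otimes\P'$. Define $(\theta,W):=(\theta^0,W^0)$ up to time $\tau$, and
\[
\theta(\tau+s):=\theta'(s),\qquad W_{\tau+s}:=W^0_\tau+W'_s,\qquad s\ge0 .
\]
Let $\cH_t$ record $(\theta^0,W^0)$ up to $t\wedge\tau$ and, on $\{\tau\le t\}$, also $\cH'_{t-\tau}$. Let $\cG_t$ record the prices up to $t$ and, on $F\cap\{\tau\le t\}$, also $\cG'_{t-\tau}$. Take the usual augmentations.

Under $\P$, the first coordinate has law $\P^0$. Given the first coordinate, the second has the law $\P'$ conditioned on $\theta'(0)=\theta^0(\tau)$. By the strong Markov property, $(\theta,W)$ has the correct law, $W$ is an $\HH$-Brownian motion, and $\theta$ is an $\HH$-Markov chain. So $\G$ is a flow. It is silent outside $F$, and Lemma~\ref{lem:silent} with \eqref{test} gives $R(\G)\le C$.

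\emph{The expected gain.} Because $P^S_\tau=p$, the second coordinate has law $\P'$ and is independent of $\cF^S_\tau$. Hence, on $F$,
\[
\hth_{\tau+s}=\hth'_s\qquad\text{and}\qquad Z_{\tau+s}=Z^S_\tau Z'_s .
\]
For $0\le s\le T$, put $c'(s):=\E'[Z'_sK'_s]$, and note that $c'(s)\ge c(\G')-b^2(T-s)$. Then
\[
c(\G)\ge\E_\Q\big[c'(T-\tau\wedge T);\ F\big]\ge c(\G')-b^2T\,\Q(F^c)-b^2\,\E_\Q[\tau\wedge T]\ge c^*-C\log T .
\]

\emph{Conclusion.} By \eqref{Vdiff}, this flow satisfies $V_i(\G)-V_i(\F^S)\ge m_i(c^*-c^S)-C\log T$. Together with \eqref{altupper}, this proves (ii) and the first formula in (i). Subtracting \eqref{altupper} from that formula gives the inequality in (iii). The last sentence of (iii) follows from Lemma~\ref{lem:wonham}(a).

It remains to bound $c^*$ from below. For any flow, taking expectations in \eqref{filter} under $\P$ and under $\Q$ gives
\[
\E_\Q[P_t]-\E[P_t]=-\int_0^te^{-q(t-s)}\,\E_\Q\big[\beta(P_s)\hth_s\big]\,ds .
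\]
Use \eqref{square}, $\E[\theta(t)^2]=\theta_2^2+\delta\,\E[P_t]$ and $\delta=\Delta(\theta_1+\theta_2)$ to obtain
\begin{equation}\label{identity}
c(\G)=\E\int_0^T\theta(t)^2dt-\Delta\,\E_\Q\int_0^T\beta(P_t)\Big(1+(\theta_1+\theta_2)\,\hth_t\,\frac{1-e^{-q(T-t)}}q\Big)dt .
\end{equation}
If $\theta(\cdot)$ is revealed from time $\eps$ onward, then $\beta(P_t)=0$ for $t\ge\eps$. Letting $\eps\downarrow0$ yields
\begin{equation}\label{cstar}
c^*\ge\E\int_0^T\theta(t)^2dt=\Lambda^{\rm full}\,T+O(1).
\end{equation}
With Lemma~\ref{lem:wonham}(a) and $c^*\le b^2T$, this completes (i). \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
Since $\hth_t\in[\theta_2,\theta_1]$, condition \eqref{cond} makes the bracket in \eqref{identity} nonnegative. So equality holds in \eqref{cstar}. The limit of $\cI_i(T)/T$ then follows from Theorem~\ref{thm:alt}(i) and Lemma~\ref{lem:wonham}(a).

For the stated flow, choose $A$ as in \eqref{test}. On $F$ we have $\beta(P_t)=0$ for all $t\ge t_0$. Thus \eqref{identity} gives
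\[
c(\G)\ge c^*-C\big(t_0+T\,\Q(F^c)\big)\ge c^*-C\log T .
\]
By Lemma~\ref{lem:silent}, $R(\G)\le C$. Hence \eqref{Vdiff} and \eqref{altupper} show that the shortfall is $O(\log T)$. \qed

\end{document}
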